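# The sample complexity of single-step revealing POMDPs with many observations and actions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a single-step revealing Partially Observable Markov Decision Process (POMDP), each observation carries a guaranteed amount $\alpha$ of information about the hidden state. Such models can be learned from polynomially many episodes, but the dependence on the numbers of observations $O$ and actions $A$ has remained open. For large $O$, the best bounds for finding an $\varepsilon$-optimal policy are of order $\sqrt O A/(\alpha\varepsilon)^2$ from below and $OA/(\alpha\varepsilon)^2$ from above.

We show that neither is tight in general. Up to logarithms and factors polynomial in the number of states and the horizon, the minimax sample complexity is
$$\frac{\sqrt{OA(O+A)}}{\alpha^2\varepsilon^2}.$$
Both bounds build on an idea from Block MDPs: the map from observations to latent states can be learned once and then reused.

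## 1 Introduction

### 1.1 Motivation

Learning to control a POMDP can require exponentially many episodes [6]. The standard remedy is to assume that different state distributions produce noticeably different observation distributions [4, 5]. Under this *revealing* condition, polynomially many episodes suffice.

The right polynomial is not known. For $S$ states and horizon $H$, Chen, Wang, Xiong, Mei and Bai [2, Theorems 3 and 4] give the bounds
$$\Omega\Big(\frac{S\sqrt O AH}{\alpha^2\varepsilon^2}\Big)\qquad\text{and}\qquad \tilde{\mathcal O}\Big(\frac{S^2A(O+SA)H^3}{\alpha^2\varepsilon^2}\Big).\tag{1}$$
The lower bound assumes $\alpha\le1/(5H)$ and an at least logarithmic horizon, and the upper bound is adapted from [3]. They leave the gap open. It is widest when a small hidden system is seen through many observations.

### 1.2 Decoding once

Van Vuren, Sloothaak, Wolf and Sanders [1] study Block MDPs, in which each observation determines the latent state through an unknown decoding function. Under reachability and identifiability conditions, they recover this function once, at a cost nearly linear in the number of observations. The remaining control problem then behaves like one of latent dimension. Hidden, balanced decoding functions show that the linear cost cannot be avoided.

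We carry this idea to revealing POMDPs. Here the state cannot be decoded exactly, and the relevant features of an observation may show themselves only under one unknown action. We therefore decode on a few actions and *test* whether each other action brings anything new. Testing is cheaper than learning, and its cost determines the minimax rate.

### 1.3 Summary of results

#### 1.3.1 Structural property

Let $\mathbb O_h$ be the emission matrix at step $h$. Let $\mathcal R_1$ be the span of the initial distribution, and $\mathcal R_{h+1}$ the span of the columns of all transition matrices at step $h$.

**Definition 1.1** ([2, Definition 1] with $m=1$). A POMDP is *$\alpha$-revealing* if for each $h$ there is a matrix $\mathbb O_h^+$ with $\|\mathbb O_h^+\|_{1\to1}\le1/\alpha$ and $\mathbb O_h^+\mathbb O_hx=x$ for all $x\in\mathcal R_h$.

As in [1, 3], the reward function is known unless stated otherwise. Write
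$$\mathcal N:=\sqrt{OA(O+A)}\asymp\max\{O\sqrt A,\;A\sqrt O\}.$$

#### 1.3.2 Lower bound

**Theorem 1.2.** *There is an absolute constant $c>0$ with the following property. Let $O\ge6$, $A\ge2$, $\alpha\le1/4$, $\varepsilon\le1/50$ and $H\ge2\ell+1$, where $\ell=\lceil8\ln(OA/\alpha)\rceil$. Suppose a learner uses $T$ episodes and returns an $\varepsilon$-optimal policy with probability at least $3/4$ on every $\alpha$-revealing POMDP with six states and at most $O$ observations. Then*
$$T\ge\frac{c}{\ell^5}\cdot\frac{\mathcal N}{\alpha^2\varepsilon^2}.$$

#### 1.3.3 Algorithm and upper bound

**Theorem 1.3.** *Let $\alpha,\varepsilon,\delta\in(0,1]$. On any $\alpha$-revealing POMDP, Algorithm 1 uses*
$$\tilde{\mathcal O}\Big(S^{24}H^{12}\,\frac{\mathcal N}{\alpha^2\varepsilon^2}\Big)$$
*episodes. With probability at least $1-\delta$, it estimates the trajectory law of every deterministic policy to within $\varepsilon/2$ in $\ell_1$, and returns an $\varepsilon$-optimal policy.*

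Here $\tilde{\mathcal O}$ hides powers of $\ln(2SOAH/(\alpha\varepsilon\delta))$.

**Corollary 1.4.** *For $S\ge6$ and parameters as in Theorem 1.2, the minimax sample complexity is $\mathcal N/(\alpha\varepsilon)^2$, up to logarithms and $\mathrm{poly}(S,H)$. If the mean rewards are also unknown, it is $\mathcal N/(\alpha\varepsilon)^2+OA/\varepsilon^2$, up to the same factors.*

For $O\ge A$, the coefficient of $(\alpha\varepsilon)^{-2}$ is therefore $O\sqrt A$. This raises the lower bound in (1) by $\sqrt{O/A}$ and lowers the upper bound by $\sqrt A$. For $A\ge O$, the lower bound of [2] has the correct dependence on $O$ and $A$.

We do not determine the exponents of $S$ and $H$, and ours are much larger than those in (1). The algorithm is not computationally efficient.

### 1.4 Summary of proof techniques

#### 1.4.1 Proof of the lower bound

Two consecutive observations are labelled by hidden decoding functions. Under one secret action, the state records the product of the two labels. Neither observation is informative alone, so finding the action amounts to detecting a planted bipartite block model.

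The learner chooses its action after seeing the first observation, so it samples this model adaptively. We handle the adaptivity with a supermartingale built from polynomials with nonnegative coefficients.

#### 1.4.2 Proof of the upper bound

The same freedom explains the rate. When $O\ge A$, the learner can reserve $O/A$ values of the current observation for each action. Each action then faces a table with $(O/A)\cdot O$ cells, and a collision test on it costs about $O/\sqrt A$ samples.

The tests express all actions through a few core actions. To combine steps without compounding errors, we seek a bounded linear *certificate* for each policy. A policy without a certificate leads to a new direction in a space of dimension at most $S^2$, which can happen only a few times.

### 1.5 Related literature

#### 1.5.1 Revealing POMDPs

The model was introduced in [4] and developed in [3, 5]. The closest work is [2], which embeds uniformity testing in a combination lock and applies Ingster's second-moment method. We also use a weakly revealed lock and a second moment, but embed a harder testing problem.

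#### 1.5.2 Clustering in block models

Decoding from transitions goes back to [7, 8], on which [1] builds. For nonadaptive samples, the detection threshold of the bipartite block model is proportional to the geometric mean of the two side lengths [9]. Lemma 3.2 is an adaptive counterpart.

#### 1.5.3 Distribution testing and low-rank sequence models

Our test combines collision statistics [10], reweighting by empirical counts [11], and the multiscale sampling used for collections of distributions [12]. Enlarging a basis of histories in response to counterexamples originates with Angluin [13]. Bounded representations over such bases appear in work on low-rank language models with query access [14, 15]. We also use barycentric spanners [16] and the elliptical potential argument [17].

## 2 Model definitions

### Elementary notation

For a matrix $X$, $X[o]$ is row $o$ and $\|X\|_1$ is the sum of the absolute entries. The letter $C$ denotes absolute constants.

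### 2.1 POMDPs and policies

A POMDP has an initial law $\mu\in\mathbb R^S$ and column-stochastic matrices $\mathbb O_h\in\mathbb R^{O\times S}$ and $\mathbb T_{h,a}\in\mathbb R^{S\times S}$. At step $h\in[H]$, the learner sees $o_h\sim\mathbb O_h(\cdot\mid s_h)$, plays $a_h$ and earns $r_h(o_h,a_h)\ge0$. The state then moves according to $\mathbb T_{h,a_h}$. Rewards total at most one. We append a dummy step $H+1$ with a fixed state and observation.

Policies may depend on the whole history, and some deterministic policy is optimal. A deterministic policy $\pi$ plays $\pi(\tau o)$ at step $h$, where $\tau\in[O]^{h-1}$ lists the earlier observations and $o$ is the current one. Let $P^\pi$ be the law of $o_{1:H}$.

### 2.2 State vectors

Let $b^\pi(\tau)\in\mathbb R^S$ have entries $\mathbb P^\pi(o_{1:h-1}=\tau,\ s_h=s)$. Define
$$D_h(o,a):=\mathbb T_{h,a}\operatorname{diag}(\mathbb O_h(o\mid\cdot)),\qquad J_h(x,a)[o]:=\mathbb O_{h+1}D_h(o,a)x .$$
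Then $b^\pi(\tau o)=D_h(o,\pi(\tau o))\,b^\pi(\tau)$. If $x$ is a distribution, $J_h(x,a)$ is the law of $(o_h,o_{h+1})$ when $s_h\sim x$ and $a_h=a$. For any $x$, its row sums form the vector $\mathbb O_hx$, and
$$\sum_o\max_a\|J_h(x,a)[o]\|_1\le\sum_o\max_a\|D_h(o,a)x\|_1\le\|x\|_1.\tag{2}$$
The upper bound uses Definition 1.1 only through
$$\|x\|_1\le\|\mathbb O_hx\|_1/\alpha\qquad(x\in\mathcal R_h).\tag{3}$$

## 3 Sample complexity lower bound

### 3.1 Proof outline

Part 1 constructs a lock with $\ell$ rounds, each with its own secret action and decoding functions. Part 2 shows that a single round is hard to detect. Part 3 switches the rounds off one at a time. These parts assume $\alpha\le1/(32\ell)$, and Part 4 treats larger $\alpha$.

### 3.2 Proof of Theorem 1.2

Suppose that $T<c\,\ell^{-5}\mathcal N/(\alpha\varepsilon)^2$. We show that, for small $c$, the learner fails on some instance with probability above $1/4$.

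#### Part 1: Construction of the hard instances

Put $n=\lfloor O/6\rfloor$, $\beta=2\alpha$ and $p=5\varepsilon$.

**Definition 3.1.** An instance is specified by secret actions $a^*\in[A]^\ell$ and vectors $\xi_h\in\{\pm1\}^n$. The latter define decoding functions $f_h(i,e)=e\,\xi_{h,i}$ on $[n]\times\{\pm1\}$.

1. The state consists of a *bit* $u_h\in\{\pm1\}$, drawn uniformly afresh at each step, and a *tag* $g_h\in\{-1,0,1\}$. Initially $g_1=1$ with probability $p$, and $g_1=0$ otherwise. Tag $0$ is absorbing.
2. The observation consists of a *symbol* $x_h$, uniform on $f_h^{-1}(u_h)$, and a *hint* $z_h$. The hint equals $g_h$ with probability $\beta$ and is otherwise uniform on $\{-1,0,1\}$. For the *final hint* $z_{2\ell+1}$, we replace $\beta$ by $1/2$.
3. Round $j$ consists of steps $2j-1$ and $2j$. Its *label* is $u_{2j-1}u_{2j}$ if $a_{2j-1}=a_j^*$, and an independent fair sign otherwise. If $g_{2j-1}\ne0$, then $g_{2j}$ equals the label.
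4. The action $a_{2j}$ is read as a guess: $+1$ for action 1, and $-1$ for any other. If the guess equals $g_{2j}$, then $g_{2j+1}=1$. Otherwise $g_{2j+1}=0$.
5. The only reward is $\mathbb 1\{z_{2\ell+1}=1\}$. After that step the tag is $0$.

The bit is a function of the symbol. The hint channel has inverse $\beta^{-1}(I-\frac{1-\beta}3\mathbf 1\mathbf 1^\top)$, whose $1\to1$ norm is at most $2/\beta$. Every instance is therefore $\alpha$-revealing.

Say that an episode *survives* if $g_{2\ell+1}=1$. A policy has value $\frac16+\frac12\mathbb P(\text{survive})$. Playing each $a_j^*$ and then guessing $f_{2j-1}(x_{2j-1})f_{2j}(x_{2j})$ gives value $\frac16+\frac p2$.

The symbols are independent and uniform, whatever the actions. Since $\ell\beta\le1/16$, for any tag sequence and any hints,
$$3^{2\ell}\,\mathbb P(z_{1:2\ell}\mid g_{1:2\ell})\in[1-2\ell\beta,\;1+5\ell\beta]\subset[\tfrac78,\tfrac{21}{16}].\tag{4}$$
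Here and below, hint probabilities are computed with the symbols and actions held fixed.

Let $N$ be the number of rounds of an episode in which the secret action is not played. For fixed symbols and actions, the survival probability is at most $p2^{-N}$. For fixed actions and uniform $a^*$,
$$\mathbb E_{a^*}2^{-N}\le(3/4)^\ell.\tag{5}$$

#### Part 2: Detecting one round

The following lemma is proved in Appendix A.

**Lemma 3.2.** *Let $Q$ be the law of $T$ consecutive trials. Trial $t$ produces, in this order and possibly among other variables, an index $i_t$, a choice $I_t\in\{0,1\}$, an index $i'_t$ and a number $\theta_t$. Assume that:*

- *each index is uniform on $[n]$ and independent of everything before it;*
- *$\sum_tI_t\le m$ for an integer $m$, and $|\theta_t|\le\sigma I_t$ with $\sigma\le1$;*
- *$\theta_t$ has mean zero given everything up to and including $i'_t$.*

*Let $P$ have density $\mathbb E_{\xi,\xi'}\prod_t(1+\theta_t\xi_{i_t}\xi'_{i'_t})$ with respect to $Q$, where $\xi,\xi'$ are independent uniform sign vectors. Then*
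$$\mathrm{TV}(P,Q)^2\le4\min\Big\{\frac{mT\sigma^4}{n^2},\ \frac{m\sigma^2}{\sqrt n}\Big\}.$$

#### Part 3: Switching off the rounds

Fix $a^*$. All laws below describe the learner's transcript and output $\hat\pi$, averaged over uniform decoding functions. Let $P$ be the true law.

A round is *off* if its label is a fair sign under every action. The final hint is *muted* if it is generated as though the tag were $0$. Set
$$m=\lfloor100\ell T/A\rfloor,\qquad m'=100T(3/4)^\ell .$$
Define $P'$ by two changes to $P$. Round $j$ is off once $a^*_j$ has been played there in $m$ earlier episodes. The final hint is muted once the running sum of $2^{-N}$, including the current episode, exceeds $m'$. Then $P$ and $P'$ agree on the event $E$ that none of these budgets is exceeded.

Obtain $P_k$ from $P'$ by muting all final hints and switching off all rounds after round $k$. The law $P_0$ does not depend on $a^*$.

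*Comparing $P'$ with $P_\ell$.* Fix the decoding functions. By (4), the conditional survival probability just before the final hint is some $s\le\frac32p2^{-N}$. The $\chi^2$-divergence of that hint from its muted version is $\frac{15}8s^2\le5p^22^{-N}$. The chain rule and convexity give $\mathrm{KL}(P'\|P_\ell)\le5p^2m'$.

Since $\mathcal N\le OA$ and $(3/4)^\ell\le(\alpha/(OA))^2$, this is at most $Cc$. Pinsker's inequality gives $\mathrm{TV}(P',P_\ell)\le1/100$ for small $c$.

*Comparing $P_k$ with $P_{k-1}$.* Fix the decoding functions outside round $k$. In episode $t$, write the symbols of round $k$ as $(i_t,e_t)$ and $(i'_t,e'_t)$. Let $I_t$ indicate that $a_k^*$ is played there within budget. Let $W_\pm$ be the probability of the hints $z_{1:2\ell}$ when the label of round $k$ is forced to be $\pm1$.

Given $\xi_{2k-1}$ and $\xi_{2k}$, the episode has likelihood ratio $1+\theta_t\,\xi_{2k-1,i_t}\,\xi_{2k,i'_t}$, where
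$$\theta_t=I_te_te'_t\,\frac{W_+-W_-}{W_++W_-}.$$
Both $1+\theta_t$ and $1-\theta_t$ are conditional densities of the rest of the episode, given the history up to the second symbol. Hence $\theta_t$ has conditional mean zero.

The label matters only if $g_1=1$, so (4) gives $|\theta_t|\le\sigma:=4\ell\beta p$. Our assumption on $T$ then yields
$$T\sigma^2\le Cc\,\ell^{-3}\max\{n\sqrt A,\;A\sqrt n\}.$$
Use the first bound of Lemma 3.2 if $A\le n$, and the second otherwise. In both cases, $\mathrm{TV}(P_k,P_{k-1})\le1/(100\ell)$ for small $c$. Altogether, $\mathrm{TV}(P',P_0)\le2/100$.

*Conclusion.* Let $\psi(\pi)$ be the mean of $2^{-N}$ under $\pi$ when all rounds are off. By (4), in every instance with secret actions $a^*$, the policy $\pi$ survives with probability at most $\frac32p\,\psi(\pi)$. On the event $F=\{\psi(\hat\pi)\le1/3\}$, the output is therefore suboptimal by at least $p/4>\varepsilon$.

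Now take $a^*$ uniform. Under $P_0$, each secret action is played $T/A$ times on average. Markov's inequality and (5) give $\mathbb E_{a^*}P_0(E\cap F)\ge0.97$. Consequently,
$$\mathbb E_{a^*}P(F)\ge\mathbb E_{a^*}P'(E\cap F)\ge0.95 .$$

#### Part 4: Large revealing constants

Let $1/(32\ell)<\alpha\le1/4$, so that $T\le Cc\,\mathcal N/\varepsilon^2$. Use Definition 3.1 with a single round, $p=1$ and $\beta=1/2$. Under the secret action, let the label equal $u_1u_2$ only with probability $(1+\sigma)/2$, where $\sigma=50\varepsilon$. These instances are $\frac14$-revealing.

Do not mute the final hint, and include it in $W_\pm$. The likelihood ratio is as before, with $\theta_t$ multiplied by $\sigma$, so $|\theta_t|\le\sigma$. With $m=\lfloor100T/A\rfloor$, Lemma 3.2 gives $\mathrm{TV}(P',P_0)\le1/100$. Also $\mathbb E_{a^*}P_0(E)\ge0.99$.

Without the secret action, the best guess is correct with probability $3/4$. With it, one can follow $z_2$ when $z_2\neq0$ and guess $u_1u_2$ otherwise, which succeeds with probability $3/4+\sigma/12$. A policy that plays the secret action with probability at most $1/2$ thus loses at least $\sigma/48>\varepsilon$.

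The law of the first observation does not depend on the instance, and at most one first action has probability above $1/2$. The learner therefore fails with probability at least $\frac12-\frac2{100}$ on average over instances. ∎

## 4 Algorithm description

For a sufficiently large absolute constant $C_0$, set
$$K=\Big\lceil C_0HS^2\ln\frac{2SOAH}{\alpha\varepsilon\delta}\Big\rceil,\qquad\eta=\frac{\alpha\varepsilon}{72HS^2K^2},\qquad\zeta=\frac{\eta^2}{200K^2O}.$$

A *source* at step $h$ is a deterministic policy $\pi$ together with a function $w:[O]^{h-1}\to\{\pm1\}$. Its unknown *vector* is $x=\sum_\tau w(\tau)b^\pi(\tau)\in\mathcal R_h$, and $\|x\|_1\le1$.

For each $h$, the algorithm keeps a set $B_h$ of *core actions* and a list $\mathcal I_h$ of sources. Source $i$ has sign function $w_i$ and vector $x_i$. It is stored with a *table* $(\mathsf J_i(a))_{a\in[A]}$ that estimates $(J_h(x_i,a))_a$. Let $\mathsf m_i$ be the vector of row sums of $\mathsf J_i(1)$.

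**Definition 4.1.** A *certificate* for a deterministic policy $\pi$ is a family of numbers $c_i(\tau)$, for $h\in[H]$, $i\in\mathcal I_h$ and $\tau\in[O]^{h-1}$, such that:

- (C1) $\sum_\tau|c_i(\tau)|\le S$ for every $i$;
- (C2) $\big|\sum_{i\in\mathcal I_1}c_i(\emptyset)w_i(\emptyset)-1\big|\le32S^2K^2\eta$;
- (C3) for every $h<H$,
$$\sum_{\tau,o}\Big\|\sum_{i\in\mathcal I_h}c_i(\tau)\,\mathsf J_i(\pi(\tau o))[o]-\sum_{j\in\mathcal I_{h+1}}c_j(\tau o)\,\mathsf m_j\Big\|_1\le32S^2K^2\eta .$$

Its *prediction* of $P^\pi$ is $\mathsf P^\pi(\tau o)=\sum_{i\in\mathcal I_H}c_i(\tau)\mathsf m_i(o)$.

### 4.1 Outer loop

**Algorithm 1.** Start with all $B_h$ and $\mathcal I_h$ empty. Perform at most $K$ iterations of the following.

1. If every deterministic policy has a certificate, stop. Return the predictions and a policy of largest predicted value. Otherwise choose a policy $\pi$ without a certificate.
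2. Run the decoding routine on $\pi$. It gives a model, whose quantities carry hats. For each $h$, it also gives at most $S$ new sources $(\pi,w_j)$, with fitted vectors $\hat x_j$ and coefficients $\gamma_j(\tau)$.
3. Run the testing routine on each new source. If an action is rejected at some step $h$, add one such action to $B_h$ and end the iteration.
4. Otherwise, for each new source $j$, the test has returned vectors $\lambda^a\in[-1,1]^{B_h}$. Add the source to $\mathcal I_h$ with the table $\mathsf J_j(a)=\sum_{a'\in B_h}\lambda^a_{a'}\hat J_h(\hat x_j,a')$.
5. For each $h$, add to $B_h$ one action drawn with probability proportional to
$$\hat R_h(a)=\sum_{(\tau,o):\,\pi(\tau o)=a}\Big\|\hat J_h(\hat b^\pi(\tau),a)[o]-\sum_j\gamma_j(\tau)\mathsf J_j(a)[o]\Big\|_1,$$
unless these weights all vanish.

Note that $|\mathcal I_h|\le SK$ always, and $|B_h|<K$ at the start of every iteration.

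### 4.2 Decoding routine

Let $\Pi$ contain $\pi$ and, for all $h$ and $a\in B_h$, the policy that follows $\pi$ before step $h$ and plays $a$ from then on. Then $|\Pi|\le HK$. Fit an $S$-state POMDP such that, with probability at least $1-\delta/(4K)$,
$$\|\hat P^{\pi'}-P^{\pi'}\|_1\le\eta\qquad\text{for all }\pi'\in\Pi.\tag{6}$$

For this we use the minimum distance estimate [18]. Given a finite class $\mathcal M$ and $N$ samples from $P$, its $\ell_1$ error is at most $3\min_{P'\in\mathcal M}\|P'-P\|_1+C\sqrt{\ln(2|\mathcal M|/\delta')/N}$ with probability $1-\delta'$. Apply it with accuracy $\eta/|\Pi|$ to the joint law of a uniform $\pi'\in\Pi$ and its trajectory.

Rounding the parameters to a grid gives a suitable class with $\ln|\mathcal M|=\tilde{\mathcal O}(HS(O+SA))$. The fit thus costs $\tilde{\mathcal O}(H^3S^2K^2(O+A)/\eta^2)$ episodes.

For each $h$, consider the vectors $\sum_\tau w(\tau)\hat b^\pi(\tau)$ over all sign functions $w$. Choose among them a basis $\hat x_1,\dots,\hat x_r$ of their span with maximal volume, and let $w_1,\dots,w_r$ be the corresponding sign functions. Write $\hat b^\pi(\tau)=\sum_j\gamma_j(\tau)\hat x_j$. By Cramer's rule, every vector in the family has coordinates in $[-1,1]$. Taking $w=\operatorname{sign}\gamma_j$ gives
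$$\sum_\tau|\gamma_j(\tau)|\le1.\tag{7}$$

### 4.3 Testing routine

Fix a source $(\pi,w)$ at step $h$, and write $B=B_h$. All episodes follow $\pi$ before step $h$. The *row* of an episode is $v=(w(o_{1:h-1}),o_h)$, which takes at most $2O$ values. Let $q$ be its law, and let $p_a(v)$ be the law of $o_{h+1}$ given $v$ when $a$ is played.

Let $\Phi$ be the set of powers of two in $[\eta/(4K),1]$, and put $\eta'=\eta/(2|\Phi|)$. Let $\Lambda$ be a $\zeta$-net of $[-1,1]^B$ in $\ell_1$, with $\ln|\Lambda|=\tilde{\mathcal O}(K)$. For $\phi\in\Phi$ and $C_1=10^5$, set
$$k=\Big\lceil\frac{C_1(O+A)}{A\phi}\Big\rceil,\qquad\theta=\frac{k\eta'^2}{8\phi},\qquad M=\Big\lceil\frac{C_1K^2\sqrt{SOk}}\theta\Big\rceil .$$

A *trial at scale $\phi$* has four steps.

1. Play each $a'\in B$ in $O$ episodes. Let $\nu(o')$ be one plus the number of times $o_{h+1}=o'$, divided by $KO$. Put $\langle y,y'\rangle_\nu=\sum_{o'}y(o')y'(o')/\nu(o')$.
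2. For each $a\in[A]$, draw $k$ independent rows from $q$. A draw with row $v$ *requests* $2M$ samples from $p_a(v)$, and another $2M$ from $p_{a'}(v)$ for each $a'\in B$.
3. Run $C_1KMAk$ episodes. In each, observe the row and play an action that serves an open request for that row, if there is one. A draw is *complete* if all its requests are served.
4. For each $a$ and $\lambda\in\Lambda$, put $X(v)=p_a(v)-\sum_{a'\in B}\lambda_{a'}p_{a'}(v)$. Each complete draw of $a$ gives two independent empirical estimates $\hat X,\hat X'$ of $X(v)$, each using $M$ samples per distribution. Let $Z$ be the sum of $\langle\hat X,\hat X'\rangle_\nu$ over these draws. Raise an *alarm* for $(a,\lambda)$ if $Z\ge\theta/2$.

Run $\lceil C\ln(4AHSK|\Lambda||\Phi|/\delta)\rceil$ independent trials at each scale. A pair $(a,\lambda)$ *passes* if, at every scale, fewer than half of the trials raise its alarm. For each $a$, return a passing $\lambda^a$, or *reject* $a$ if there is none.

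## 5 Analysis of Algorithm 1

### 5.1 Proof outline

Part 1 shows that the tables are accurate. Part 2 shows that certificates give accurate predictions, and is the only place where the revealing condition enters. Part 3 bounds the number of iterations. The lemmas are proved in Appendix B.

### 5.2 Proof of Theorem 1.3

Say that $y$ is *spanned* by $y_1,\dots,y_k$ if $\|y-\sum_i\lambda_iy_i\|_1\le\zeta$ for some $\lambda\in[-1,1]^k$. An action $a$ is spanned at step $h$ if $\mathbb T_{h,a}$ is spanned by $(\mathbb T_{h,a'})_{a'\in B_h}$. A source is spanned if its vector is spanned by those of $\mathcal I_h$. In both cases we refer to the lists at the start of the iteration.

#### Part 1: Accuracy of the tables

**Lemma 5.1.** *For a source with vector $x$, the testing routine uses $\tilde{\mathcal O}(K^4\sqrt S\,\mathcal N/\eta^2)$ episodes. With probability at least $1-\delta/(4HSK)$, it rejects no spanned action, and each returned $\lambda^a$ satisfies*
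$$\Big\|J_h(x,a)-\sum_{a'\in B_h}\lambda^a_{a'}J_h(x,a')\Big\|_1\le\eta .$$

Call an iteration *good* if (6) and all these conclusions hold. With probability at least $1-\delta/2$, every iteration is good.

**Lemma 5.2.** *Every table created in a good iteration satisfies*
$$\sum_o\max_a\|\mathsf J_i(a)[o]-J_h(x_i,a)[o]\|_1\le2K\eta .$$
*In particular, $\|\mathsf m_i-\mathbb O_hx_i\|_1\le2K\eta$.*

#### Part 2: Accuracy of the predictions

**Lemma 5.3.** *If all iterations so far are good, then every certificate for a policy $\pi$ satisfies $\|\mathsf P^\pi-P^\pi\|_1\le\varepsilon/2$.*

If the algorithm stops in Step 1 on this event, every predicted value is within $\varepsilon/2$ of the truth. The returned policy is then $\varepsilon$-optimal.

#### Part 3: Bounding the number of iterations

An iteration *makes progress* if it adds an action or a source that is not spanned.

**Lemma 5.4.** *Suppose the current and all earlier iterations are good. Conditionally on everything before the draws in Step 5, the current iteration makes progress with probability at least $1/2$.*

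**Lemma 5.5.** *Let $d\le S^2$, and let $y_1,\dots,y_k\in\mathbb R^d$ have Euclidean norm at most $S$. If none is spanned by its predecessors, then $k\le CS^2\ln(2S/\zeta)$.*

Apply Lemma 5.5 to each of the $2H$ lists, taking one unspanned addition from each iteration that makes one. At most $2CHS^2\ln(2S/\zeta)$ iterations make progress. This is at most $K/4$ for large $C_0$, because $\ln(1/\zeta)$ grows only logarithmically in $C_0$.

By Lemma 5.4 and the Azuma–Hoeffding inequality, the probability of $K$ good iterations without stopping is at most $e^{-K/8}\le\delta/2$. This proves the accuracy claims.

There are at most $K$ fits and $HSK$ tests. Since $O+A\le2\mathcal N$, the number of episodes is
$$\tilde{\mathcal O}\Big(\big(H^3S^2K^3+HS^{3/2}K^5\big)\frac{\mathcal N}{\eta^2}\Big)=\tilde{\mathcal O}\Big(S^{24}H^{12}\frac{\mathcal N}{\alpha^2\varepsilon^2}\Big).\qquad∎$$

### 5.3 Proof of Corollary 1.4

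The first claim combines the two theorems. For the second, rewards are samples in $[0,1]$ whose law depends only on $(h,o_h,a_h)$. Contextual bandits are then a special case and require $\Omega(OA/\varepsilon^2)$ episodes [2, Section 2.2].

For the upper bound, run Algorithm 1 with $\varepsilon/(4H)$ in place of $\varepsilon$. Its predictions do not use the rewards. Let $d_h$ be the sum of the laws of $o_h$ under the policies of the sources in $\mathcal I_h$.

By Appendix B.3, the law of $o_h$ under any deterministic policy is within $\varepsilon/(8H)$ in $\ell_1$ of $\sum_{i,\tau}c_i(\tau)\mathbb O_hx_i$. By (C1), this vector is entrywise at most $Sd_h$.

Run each of these policies $N$ times with a uniform action at step $h$. By the Chernoff and Hoeffding bounds, with high probability the empirical mean rewards satisfy, for all $h$ and $o$,
$$\max_a|\hat r_h(o,a)-r_h(o,a)|=\tilde{\mathcal O}\Big(\sqrt{A/(Nd_h(o))}\Big).$$
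By Cauchy–Schwarz, replacing $r$ by $\hat r$ changes any value by at most $\varepsilon/8+\tilde{\mathcal O}(HS\sqrt{SKOA/N})$. Evaluating $\hat r$ under the predictions adds at most $\varepsilon/8$. Hence $N=\tilde{\mathcal O}(H^2S^3K\,OA/\varepsilon^2)$ suffices. ∎

## A Proof of Lemma 3.2

Let $x$ be the minimum in the statement. We may assume $x\le1/4$, since the claim is otherwise trivial. It then suffices to show $\chi^2(P\|Q)\le3x$.

Using independent auxiliary coins, round each $\theta_t$ to $\pm\sigma I_t$ without changing its mean. The original density is a conditional expectation of the new one, so this can only increase $\chi^2$. We may therefore assume $\theta_t^2=\sigma^2I_t$.

Let $L_t=\prod_{s\le t}(1+\theta_s\xi_{i_s}\xi'_{i'_s})$, and define $\tilde L_t$ from an independent copy $(\tilde\xi,\tilde\xi')$. Put
$$y_i=\xi_i\tilde\xi_i,\qquad y'_i=\xi'_i\tilde\xi'_i,\qquad\rho=\frac1n\sum_iy'_i .$$
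For fixed sign vectors, and given everything before $i'_t$, the product $L_t\tilde L_t$ has $Q$-mean
$$L_{t-1}\tilde L_{t-1}\,(1+I_t\sigma^2y_{i_t}\rho).\tag{8}$$

For a polynomial $F$ in $y$ and $y'$, let $\langle F\rangle_t$ be the average of $L_t\tilde L_tF$ over all four sign vectors. Then $1+\chi^2(P\|Q)=\mathbb E_Q\langle1\rangle_T$.

**The case $x=m\sigma^2/\sqrt n$.** By (8), the process $L_t\tilde L_t(1+\sigma^2|\rho|)^{-\sum_{s\le t}I_s}$ is a nonnegative supermartingale. Also $\mathbb Ee^{\sqrt n|\rho|}\le2e^{1/2}<4$. Jensen's inequality gives
$$1+\chi^2\le\mathbb Ee^{x\sqrt n|\rho|}\le4^x\le1+3x.$$

**The case $x=mT\sigma^4/n^2$.** Write $F\preceq G$ if the multilinear expansion of $G-F$ has nonnegative coefficients. For a monomial, $\langle\cdot\rangle_t$ is a square. Hence $F\preceq G$ implies $\langle F\rangle_t\le\langle G\rangle_t$. Define
$$r_t=\frac{(T-t)\sigma^2}n,\qquad m_t=m-\sum_{s\le t}I_s,\qquad F(r)=\prod_{i=1}^n(1+ry_i\rho),\qquad G=1+r_0\sigma^2\rho^2.$$
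We claim that $\Psi_t=\langle F(r_t)G^{m_t}\rangle_t$ is a supermartingale.

Let $F_{-i}$ be $F$ with its $i$th factor removed. As $y_i^2=1$,
$$y_i\rho\,F(r_t)=(y_i\rho+r_t\rho^2)F_{-i}(r_t)\preceq y_i\rho\,F_{-i}(r_t)+r_0\rho^2F(r_t).$$
For either value of $I_t$, it follows that
$$(1+I_t\sigma^2y_i\rho)F(r_t)G^{m_t}\preceq\big(F(r_t)+\sigma^2y_i\rho\,F_{-i}(r_t)\big)G^{m_{t-1}}.$$
The right side does not involve $I_t$. Its average over the uniform index $i=i_t$ is
$$\Big(F(r_t)+\frac{\sigma^2}nF'(r_t)\Big)G^{m_{t-1}}\preceq F(r_{t-1})G^{m_{t-1}},$$
because the remaining terms of the Taylor expansion have nonnegative coefficients. Together with (8), this proves the claim.

Finally, $\Psi_T\ge\langle1\rangle_T$. The $y_i$ are independent fair signs and are independent of $\rho$, so $\Psi_0=\mathbb EG^m$. Since $\sqrt n\rho$ is 1-subgaussian,
$$1+\chi^2\le\mathbb Ee^{xn\rho^2}\le(1-2x)^{-1/2}\le1+2x.\qquad∎$$

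## B Proofs for Section 5

### B.1 Proof of Lemma 5.1

**Cost.** We have $Ak\le C(O+A)/\phi$ and $k\ge(O+A)/A$. The latter gives
$$M\le1+CK^2\sqrt S\,\frac{\phi}{\eta'^2}\sqrt{\frac{OA}{O+A}}.$$
Since $1/\phi\le4K/\eta$, one trial uses $\tilde{\mathcal O}(K^3\sqrt S\,\mathcal N/\eta^2)$ episodes. There are $\tilde{\mathcal O}(K)$ trials.

**Weights.** We have $\nu\ge1/(KO)$ and $\sum_{o'}\nu(o')\le1$, so
$$\|y\|_1^2\le\|y\|_\nu^2\le KO\|y\|_1^2.\tag{9}$$

Fix $a'\in B$. Let $\omega$ be the law of $s_h$ under $\pi$. Let $\kappa_s$ be the law of $o_{h+1}$ given $s_h=s$ and $a_h=a'$, and put $\kappa=\sum_s\omega_s\kappa_s$. The binomial inequality $\mathbb E[1/(1+\mathrm{Bin}(O,t))]\le1/(Ot)$ gives $\mathbb E[1/\nu(o')]\le K/\kappa(o')$. By Jensen's inequality and $\omega_s\kappa_s\le\kappa$,
$$\mathbb E_{\nu,\,v\sim q}\|p_{a'}(v)\|_\nu^2\le K\sum_{s,o'}\frac{\omega_s\kappa_s(o')^2}{\kappa(o')}\le KS.\tag{10}$$

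**Concentration.** Fix $(a,\lambda)$ and one trial. Condition on $\nu$, the draws, and the rows observed in Step 3. These determine which draws are complete, and the requested samples remain independent with the intended laws. Thus $Z$ has mean $\Sigma=\sum\|X(v)\|_\nu^2$, summed over the complete draws of $a$.

Let $\bar p=p_a+\sum_{a'\in B}p_{a'}$. For a draw with row $v$, the covariance matrix of $\hat X/\sqrt\nu$ is dominated by $\operatorname{diag}(\bar p(v)/\nu)/M$. Its squared Frobenius norm is therefore at most $g(v):=KO\|\bar p(v)\|_\nu^2/M^2$. It follows that
$$\operatorname{Var}\langle\hat X,\hat X'\rangle_\nu\le2\|X(v)\|_\nu^2\sqrt{g(v)}+g(v).$$
Writing $\Gamma$ for the sum of $g(v)$ over the complete draws, we get $\operatorname{Var}Z\le2\Sigma\sqrt\Gamma+\Gamma$.

Next, $\|\bar p\|_\nu^2\le2\|X\|_\nu^2+8K\sum_{a'\in B}\|p_{a'}\|_\nu^2$. By (10) and Markov's inequality, with probability at least $0.99$,
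$$\Gamma\le\frac{KO}{M^2}\big(2\Sigma+800kK^3S\big).$$
Put $\Sigma'=\max\{\Sigma,\theta\}$. Since $\theta\le kK$, the choice of $M$ then gives $\Gamma\le802\,\Sigma'^2/C_1^2$. By Chebyshev's inequality, with probability at least $0.98$,
$$|Z-\Sigma|<\Sigma'/4.\tag{11}$$

**Spanned actions.** The vector $p_a(v)$ is $\mathbb O_{h+1}\mathbb T_{h,a}$ applied to the conditional law of $s_h$ given $v$. If $a$ is spanned, some $\lambda\in\Lambda$ therefore has $\|X(v)\|_1\le2\zeta$ for all $v$. By (9) and $\eta'\ge\eta^2/(16K)$, we get $\Sigma\le4kKO\zeta^2\le\theta/4$. On (11), no alarm is raised.

**Inaccurate pairs.** Suppose that $(a,\lambda)$ violates the inequality in the lemma. Since $J_h(x,a)[o]=\sum_{e=\pm1}e\,q(e,o)\,p_a(e,o)$, we have $\mathbb E_{v\sim q}\|X(v)\|_1>\eta$.

Let $t(\phi)$ be the largest number $t$ with $q\{v:\|X(v)\|_1\ge t\}\ge\phi$. As $\|X(v)\|_1\le K$ and $\min\Phi<\eta/(2K)$,
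$$\eta<\int_0^1t(\phi)\,d\phi\le\frac\eta2+\sum_{\phi\in\Phi}\phi\,t(\phi).$$
So at some scale $\phi$, the rows with $\|X(v)\|_1\ge\eta'/\phi$ have mass at least $\phi$. Discard those with $q(v)<\phi/(4O)$. The remaining set $V$ has mass $\psi\ge\phi/2$.

Consider a trial at this scale, and condition on a given draw having row $v\in V$. As $Ak\,q(v)\ge1$, the expected number of draws with row $v$ is at most $2Ak\,q(v)$. The number of arrivals of $v$ in Step 3 is binomial with mean $u=C_1KMAk\,q(v)\ge C_1$, while the expected number of requests for $v$ is at most $4u/C_1$. Comparing both with $u/2$, by Chebyshev's and Markov's inequalities, shows that the draw is incomplete with probability at most $12/C_1$.

With probability at least $1-8/C_1$, at least $k\psi/2$ draws of $a$ fall in $V$. With probability at least $1-48/C_1$, at most $k\psi/4$ of them are incomplete. On both events, (9) gives
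$$\Sigma\ge\frac{k\phi}8\cdot\frac{\eta'^2}{\phi^2}=\theta,$$
and (11) then forces an alarm.

In both cases, a trial behaves as required with probability at least $0.97$. Hoeffding's inequality and a union bound over $[A]\times\Lambda\times\Phi$ finish the proof. ∎

### B.2 Proof of Lemma 5.2

Let $X_a=J_h(x_i,a)-\sum_{a'}\lambda^a_{a'}J_h(x_i,a')$. These matrices are images of $S\times S$ matrices under one linear map, so they span a space of dimension at most $S^2$. Choose among them a basis of maximal volume. Every $X_a$ has coordinates in $[-1,1]$, and each basis element has norm at most $\eta$. Hence $\sum_o\max_a\|X_a[o]\|_1\le S^2\eta$.

For $a'\in B_h$, put $Y_{a'}(\tau)=J_h(b^\pi(\tau),a')-\hat J_h(\hat b^\pi(\tau),a')$. By (6),
$$\sum_\tau\|Y_{a'}(\tau)\|_1\le\eta.\tag{12}$$
Summing with the signs $w_i(\tau)$ gives $\|J_h(x_i,a')-\hat J_h(\hat x_i,a')\|_1\le\eta$. The total error is at most $(S^2+|B_h|)\eta\le2K\eta$. ∎

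### B.3 Proof of Lemma 5.3

For any coefficients satisfying (C1), put $\tilde b(\tau)=\sum_{i\in\mathcal I_h}c_i(\tau)x_i\in\mathcal R_h$ and
$$\mathcal E_h=\sum_{\tau,o}\big\|\mathbb O_{h+1}\big(D_h(o,\pi(\tau o))\tilde b(\tau)-\tilde b(\tau o)\big)\big\|_1 .$$
Lemma 5.2 and $|\mathcal I_h|\le SK$ show that
$$\big|\mathcal E_h-\text{left side of (C3)}\big|\le4S^2K^2\eta.\tag{13}$$

Let $\Delta_h=\sum_\tau\|b^\pi(\tau)-\tilde b(\tau)\|_1$. A source at step 1 has vector $w_i(\emptyset)\mu$, so (C2) says that $\Delta_1\le32S^2K^2\eta$. The vectors to which $\mathbb O_{h+1}$ is applied in $\mathcal E_h$ lie in $\mathcal R_{h+1}$. By (2), (3), (13) and (C3),
$$\Delta_{h+1}\le\Delta_h+\mathcal E_h/\alpha\le\Delta_h+36S^2K^2\eta/\alpha .$$
Thus $\Delta_h\le\varepsilon/2$ for all $h$, and
$$\|\mathsf P^\pi-P^\pi\|_1\le\Delta_H+2S^2K^2\eta\le36HS^2K^2\eta/\alpha=\varepsilon/2.\qquad∎$$

### B.4 Proof of Lemma 5.4

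A rejected action is not spanned. We may therefore assume that no action is rejected and that every new source is spanned. At step $h$, let $j$ range over the new sources, and define
$$e(\tau)=b^\pi(\tau)-\sum_j\gamma_j(\tau)x_j,\qquad R_h(a)=\sum_{(\tau,o):\,\pi(\tau o)=a}\|J_h(e(\tau),a)[o]\|_1 .$$
By (6), (7) and Lemma 5.2,
$$\sum_a|R_h(a)-\hat R_h(a)|\le\eta+2SK\eta\le3SK\eta.\tag{14}$$

**Some step has a large residual.** Suppose that $\sum_aR_h(a)\le13SK\eta$ for all $h$. Each new $x_j$ is within $\zeta$ of a combination $\sum_i\lambda_{ji}x_i$ of old source vectors, with $|\lambda_{ji}|\le1$. Set $c_i(\tau)=\sum_j\gamma_j(\tau)\lambda_{ji}$. Then (C1) holds by (7).

With $\tilde b$ as in Appendix B.3, we have $\sum_\tau\|b^\pi(\tau)-\tilde b(\tau)-e(\tau)\|_1\le S\zeta$. By (2),
$$\sum_{\tau,o}\big\|J_h\big(b^\pi(\tau)-\tilde b(\tau),\pi(\tau o)\big)[o]\big\|_1\le14SK\eta .$$
Taking row sums gives $\sum_\tau\|\mathbb O_h(b^\pi(\tau)-\tilde b(\tau))\|_1\le14SK\eta$. At $h=1$, this implies (C2).

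Since $J_h(b^\pi(\tau),\pi(\tau o))[o]=\mathbb O_{h+1}b^\pi(\tau o)$, the first bound at step $h$ and the second at step $h+1$ give $\mathcal E_h\le28SK\eta$. Now (13) gives (C3). So $\pi$ had a certificate at the start of the iteration, a contradiction.

Hence some $h$ has $\sum_aR_h(a)>13SK\eta$. By (14), it has $\sum_a\hat R_h(a)>10SK\eta$.

**Spanned actions carry little of it.** For $a'\in B_h$, the identity $\hat b^\pi(\tau)=\sum_j\gamma_j(\tau)\hat x_j$ yields
$$J_h(e(\tau),a')=Y_{a'}(\tau)-\sum_j\gamma_j(\tau)\sum_{\tau'}w_j(\tau')Y_{a'}(\tau').$$
By (7) and (12), $\sum_\tau\|J_h(e(\tau),a')\|_1\le(S+1)\eta$. For a spanned action $a$,
$$\|J_h(e(\tau),a)[o]\|_1\le\sum_{a'\in B_h}\|J_h(e(\tau),a')[o]\|_1+\zeta\sum_s\mathbb O_h(o\mid s)\,|e(\tau)_s| .$$
The right side does not depend on $a$. Sum it over $(\tau,o)$ and use $\sum_\tau\|e(\tau)\|_1\le S+1$. The spanned actions then have total $R_h$-weight at most $(S+1)(|B_h|\eta+\zeta)\le2SK\eta$.

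By (14), their total $\hat R_h$-weight is at most $5SK\eta$, which is less than half of the whole. The action drawn in Step 5 is therefore unspanned with probability at least $1/2$. ∎

### B.5 Proof of Lemma 5.5

Let $V_j=(\zeta^2/d)I+\sum_{i\le j}y_iy_i^\top$. If $y_{j+1}^\top V_j^{-1}y_{j+1}\le1$, then
$$y_{j+1}=\sum_{i\le j}\lambda_iy_i+\frac{\zeta}{\sqrt d}\,z\qquad\text{for some }\lambda,z\text{ with }\|\lambda\|_2^2+\|z\|_2^2\le1,$$
so $y_{j+1}$ would be spanned. Each vector therefore at least doubles the determinant. Bounding the determinant by the trace gives $2^k\le(1+kS^2/\zeta^2)^d$, which implies the claim. ∎
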